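# Local Sparsity Is Necessary and Sufficient for Certified Unsupervised Safety Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

One-class safety detectors for large language models (LLMs) need no unsafe training data, and the local sparsity of sparse autoencoder (SAE) features has been proposed as the reason they work. They fail, however, against adaptive attacks. We determine when safe data alone yield a detector that rejects *every* harmful feature vector. Harm is an unknown score, built from additive probes in $K$ unknown contexts, that is at most $\sigma$ on safe data and at least $\Delta$ on attacks. When safe data lie on $L$ local masks of $s$ features, up to off-mask mass $\eta$, there is a sharp threshold at
$$\Delta^\star=\eta+\sqrt{\sigma s}.$$
Above it, $L\,K^{O(s/\Delta)}$ safe examples suffice in any dimension, and the order of the exponent is optimal. Below it, exponentially many are needed. For one context, the sample complexity is linear in $s$. We also prove a converse: distributions of sparse codes that can be certified from polynomially many examples must be locally sparse. Finally, without the dictionary, certification can require exponentially many examples even on a single mask.

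## 1 Introduction

Safety monitors for LLMs are regularly broken by attacks chosen after the monitor has been fixed [Andriushchenko et al., 2024; Bailey et al., 2024; Nasr et al., 2025]. One-class detection is an attractive response because it does not commit to a list of known attacks. Chen et al. [2026] showed that it performs well on LLM activations. They attribute this to *local sparsity*: nearby inputs draw their active SAE features from a small common set.

Their work leaves two questions open. The first is whether a detector can withstand a white-box adaptive attacker. Their own detector flags none of the adaptive attacks they run, and their main theorem concerns only its agreement with a population detector on safe inputs. The second is whether every successful method must rely on local sparsity, as they argue from ablations. We answer both questions in concept space, for a broad class of harm scores.

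**Modeling.** In Sections 2 and 3, we require a detector to reject all harmful codes for *every* harm score consistent with the safe data. The attacker may know the detector and its training set and have unlimited computation. We give two such detectors, COVER and WITNESS.

**Sharp guarantees.** Sections 4.1 and 4.2 locate the threshold $\Delta^\star$, including its leading constant. The main point is that the threshold does not depend on the number of contexts $K$. For fixed $s/\Delta$, more contexts cost only polynomially more data. We assume no cluster separation, frequency gap or independence between features.

**Necessity.** Section 4.3 shows that certification from polynomially many examples is *equivalent* to local sparsity. Section 4.4 gives an exponential separation between detectors that see the concept features and detectors that see only dense activations.

## 2 Background: Local Sparsity and Adaptive Attacks

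**Codes.** Fix an SAE with $d$ features, scaled so that each code $z$ lies in $[0,1]^d$. Safe codes follow a law $P$ and are $k$-sparse, meaning that they have at most $k$ nonzero entries. The training codes $y_1,\dots,y_n$ are independent draws from $P$. The *false-alarm rate* of a detector is the probability that it rejects a fresh draw, averaged over the training set.

**Local sparsity.** A code $z$ *fits* a mask $S\subseteq[d]$ if $\sum_{j\notin S}z_j\le\eta$. We call $P$ *$(L,s,\eta,\beta)$-locally sparse* if there are $L$ masks of size at most $s$ such that a draw from $P$ fits one of them with probability at least $1-\beta$. The masks are unknown and may overlap.

In the terms of Chen et al., a mask is the union of the active supports in a neighborhood, and $s$ plays the role of $s_{\rm loc}$. The parameter $\eta$ allows for stray activations.

**Harm scores.** A *probe* is a function
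$$h(z)=\sum_{j=1}^d\big(g_j^+(z_j)+g_j^-(z_j)\big),$$
where all $g_j^\pm$ are 1-Lipschitz, $g_j^+$ is nondecreasing with $g_j^+(0)=0$, and $g_j^-$ is nonincreasing with $g_j^-(1)=0$. A feature can thus contribute harm by being too strong or too weak.

A *$K$-context score* is a function $H=\min_{c\le K}h_c$, where each $h_c$ is a maximum of finitely many probes. Each context may have any number of harm categories, and a code counts as harmful when no context excuses it. Examples include:

- linear probes with weights in $[0,1]$;
- the $\ell_1$ distance to a union of $K$ boxes;
- the masked centroid score $\min_c\|m_c\odot(z-\mu_c)\|_1$.

The contexts need not be related to the masks.

**Soundness.** Fix a tolerance $\sigma\ge0$ and a severity $0<\Delta\le d$. A detector is *$(K,\sigma,\Delta)$-sound* if, for every training set and every $K$-context score $H$,
$$\max_i H(y_i)\le\sigma\quad\Longrightarrow\quad H(x)<\Delta\ \text{ for every accepted }x\in[0,1]^d .$$
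No attack of severity $\Delta$ passes a sound detector, however it is found.

Our lower bounds hold under a weaker requirement. A possibly randomized detector is *weakly sound* if, whenever $H\le\sigma$ holds $P$-almost surely, each fixed $x$ with $H(x)\ge\Delta$ is accepted with probability at most $1/4$.

## 3 Framework for Certified Detection

### 3.1 Literal Space

We first make probes linear. Let $\Omega=[d]\times[0,1)\times\{+,-\}$, with counting measure on the finite factors and Lebesgue measure on $[0,1)$. We call its elements *literals*. A code $z$ is represented by
$$\phi_z(j,u,+)=\mathbf 1\{z_j>u\},\qquad \phi_z(j,u,-)=\mathbf 1\{z_j\le u\}.$$
Then $\int\phi_z=d$ and $\int\phi_x(1-\phi_y)=\|x-y\|_1$. Differentiating $g_j^\pm$ shows that probes are exactly the maps $z\mapsto\langle w,\phi_z\rangle$ with measurable $w:\Omega\to[0,1]$.

For a test code $x$, define the closed convex set
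$$\mathcal W(x)=\Big\{w\in L^2(\Omega):\ 0\le w\le\phi_x,\ \int w=\Delta\Big\}.$$
Its members are probes with value $\Delta$ at $x$. Every probe $w$ with $\langle w,\phi_x\rangle\ge\Delta$ dominates one of them, namely $\Delta w\phi_x/\langle w,\phi_x\rangle$. We say that $w$ *clears $y$ at level $\sigma$* if $\langle w,\phi_y\rangle\le\sigma$.

### 3.2 Two Instantiations

**Algorithm 1 (COVER).** Reject $x$ if there are $w_1,\dots,w_K\in\mathcal W(x)$ such that every training code is cleared at level $\sigma$ by one of them. Otherwise accept.

For $K=1$, this is one linear program with $O(nk+d)$ variables, because $w$ can be averaged over the intervals on which $\phi_x$ and all $\phi_{y_i}$ are constant. For large $K$, we use a relaxation. Let $\Pi$ be the $L^2$ projection onto $\mathcal W(x)$.

**Algorithm 2 (WITNESS).** Fix a slack $\zeta>0$ and put $t=\lfloor 2k\Delta/\zeta^2\rfloor$.

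1. Reject $x$ if it is not $k$-sparse.
2. For each sequence of at most $t$ training indices, start from $w=\Pi(0)$. For each index $i$ in turn, update
$$w\leftarrow\Pi\Big(w+\frac{\zeta}{2k}\,\phi_x(1-\phi_{y_i})\Big).$$
Call the resulting functions *candidates*.
3. Accept $x$ if there is a probability vector $\nu$ on $[n]$ such that every candidate $w$ satisfies
$$\nu\{i:\langle w,\phi_{y_i}\rangle\le\sigma+\zeta\}<1/K.\tag{1}$$
Otherwise reject.

The projection subtracts a scalar and clips to $[0,\phi_x]$, so candidates are step functions with $O(d+tk)$ pieces. There are at most $(n+1)^t$ of them, and step 3 is a linear program. A decision takes $(n+1)^{O(t+1)}\,\mathrm{poly}(d)$ arithmetic operations.

## 4 Theory: Certification under Local Sparsity

Throughout, $\Delta^\star=\eta+\sqrt{\sigma s}$. Full proofs are in Appendix B.

### 4.1 Certified Detection Is Feasible above the Threshold

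**Theorem 1.** *COVER and WITNESS are $(K,\sigma,\Delta)$-sound. Let $P$ be $(L,s,\eta,\beta)$-locally sparse, and suppose that*
$$\Delta\le s/4,\qquad \Delta^\star\le(1-\xi)\Delta\quad\text{for some }\xi\in(0,1].$$
*Put $R=\Delta-\eta$, so that $R\ge\xi\Delta$. The false-alarm rate is at most*
$$\beta+\frac{LM}{n+1}$$
*in each of the following cases:*

*(a) COVER with $K=1$, where $M=s/(\xi R)$.*

*(b) COVER with any $K$ and $\Delta\ge4\Delta^\star$, where $M=2(4s/\Delta)^{K\lceil\log_2(2K)\rceil}$.*

*(c) COVER, or WITNESS with $\zeta=\xi R\Delta/(4s)$, with any $K$, where $M=2(2eK)^{16s/(\xi^2R)}$.*

The sample complexity is therefore linear in $s$ for one context, polynomial in $s$ for boundedly many contexts, and polynomial in $K$ when $s/\Delta$ is bounded. It never depends on $d$.

In case (c), $t\le32ks^2/(\xi^4\Delta^3)$. So WITNESS runs in polynomial time when $s/\Delta$, $k/\Delta$ and $1/\xi$ are bounded.

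**Proof idea.** By a leave-one-out argument, it suffices to find one certified point in any large group of codes that share a mask. A group defines a soft frequency mask, and a typical member has little mass outside it. A probe that is large on that member must therefore put weight on frequent features, which makes it large on the group *on average*.

With $K$ contexts an average is not enough, since a probe need only clear a $1/K$ fraction of the group. We pass to a cluster that minimizes a masking cost minus a multiple of its log-size. Every $1/(2K)$ fraction of this cluster has almost the same soft mask as the whole cluster. The averaging argument then applies to all such fractions at once, with no loss in the threshold.

COVER also competes with every other detector on each individual distribution.

**Proposition 2.** *Let $\zeta>0$ and $t=\lfloor2k\Delta/\zeta^2\rfloor$. Suppose some weakly $(K,\sigma+\zeta,\Delta)$-sound detector has false-alarm rate $\alpha$ on $P$ with $n_0$ examples. Then COVER with $n\ge tK$ examples has false-alarm rate at most*
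$$2\alpha+(n+1)^{tK}e^{-(n-tK)/(3n_0)}.$$

### 4.2 The Threshold Is Sharp

**Theorem 3.** *Let $s$ and $\Delta$ be positive integers.*

*(a) Let $\xi\in(0,1)$, $0<\sigma\le s$, and $d\ge s+\eta+2\eta^2/(\xi\sigma)$. Suppose that*
$$\Delta\le\lfloor\eta\rfloor+\big\lfloor\sqrt{(1-\xi)\sigma s}\big\rfloor .$$
*There is a $(1,s,\eta,0)$-locally sparse law on $\Delta$-sparse codes on which every weakly $(1,\sigma,\Delta)$-sound detector has false-alarm rate at least $\frac34\big(1-ne^{-\xi^2\sigma/8}\big)$.*

*(b) Let $d\ge Ls$ and $\sigma\ge0$. For every $n$, there is an $(L,s,0,0)$-locally sparse law on $s$-sparse codes on which every weakly $(K,\sigma,\Delta)$-sound detector has false-alarm rate at least*
$$\tfrac3{16}\min\{LM_0/n,\ 1\},\qquad M_0=\lfloor s/(K\Delta)\rfloor^K .$$
*If $T=\lfloor s/(8\Delta)\rfloor\ge1$ and $\max\{2,T^2\}\le K\le e^{\Delta/2}$, the same holds with $M_0=K^{T/2}$.*

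To compare the two theorems, let $\sigma>0$, $\eta$ and $\Delta\le s/4$ be fixed multiples of $s$, and let $s$ grow.

- If $\Delta>\Delta^\star$, then $L\cdot\mathrm{poly}(K)$ examples suffice, however large $s$ is.
- If $\Delta<\Delta^\star$, then $e^{\Omega(s)}$ examples are needed, even for one mask and one context.

Part (b) matches Theorem 1(a) up to a constant factor. It matches Theorem 1(c) up to a constant factor in the exponent.

Part (a) also shows that pointwise sparsity is insufficient. Take $s=d$, $\eta=0$ and $\xi=1/2$. For $k$-sparse codes with $d\ge2k^2/\sigma$, even severity $k$ requires $e^{\Omega(\sigma)}$ examples.

### 4.3 Local Sparsity Is Necessary

The preceding lower bounds use particular distributions. The next result applies to all of them.

**Theorem 4.** *Let $P$ be any law on $k$-sparse codes, and let $\sigma>0$ and $\alpha\in(0,1)$. Suppose some weakly $(1,\sigma,\Delta)$-sound detector has false-alarm rate at most $\alpha$ on $P$ with $n$ examples. Put*
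$$m=\lceil k/\sigma\rceil,\qquad \ell=\lceil3n\log(m/\alpha)\rceil.$$
*Then $P$ is $(\ell^m,\,mk,\,\Delta,\,3\alpha)$-locally sparse.*

**Proof idea.** If a code is usually accepted, then each heavy part of it must overlap a noticeable fraction of safe codes. Otherwise that part could be an unseen harm category. The supports of a few safe examples therefore cover almost all of the code, and their unions serve as masks.

**Corollary 5.** *For $N\ge2$, let $P_N$ be a law on $k$-sparse codes in dimension $d$, where $k$ and $d$ may depend on $N$. The following are equivalent.*

1. *For every $\varepsilon\in(0,1)$, there is $C$ such that each $P_N$ is $(N^C,Ck,\varepsilon k,\varepsilon)$-locally sparse.*
2. *For every $\varepsilon\in(0,1)$, there are $\gamma>0$ and $C$ such that each $P_N$ has an $(N,\gamma k,\varepsilon k)$-sound detector with false-alarm rate at most $\varepsilon$, using at most $N^C$ examples and time $(Nd)^C$.*
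3. *Statement 2 holds with weak $(1,\gamma k,\varepsilon k)$-soundness and no limit on time.*

Thus, up to the choice of constants, any data on which one context can be certified against a fixed attack also allow polynomially many contexts to be certified efficiently against a white-box attacker. This happens exactly when the data are locally sparse.

### 4.4 The Dictionary Is Necessary

A *dense detector* sees only the activations $a=Dz+b$, where the orthogonal matrix $D$ and the bias $b$ are unknown. Harm is still a function of $z$.

**Theorem 6.** *Let $d=k=s$ be even and $0<\sigma\le s/256$. Suppose a dense detector is weakly $(1,\sigma,s/8)$-sound for every $D$ and $b$. Then, on some $(1,s,0,0)$-locally sparse law, its false-alarm rate is at least $\frac34\big(1-2ne^{-4\sigma^2/s}\big)$.*

With access to $z$, Theorem 1(a) gives false-alarm rate at most $16/(n+1)$ for the same parameters. At $\sigma=s/256$, the dictionary reduces the sample size from $e^{\Omega(s)}$ to a constant.

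## 5 Discussion and Limitations

**Scope of the certificate.** The guarantee concerns harm that is visible in the supplied features and has the form given in Section 2. Whether a particular SAE and notion of harm satisfy this is an empirical question, and we report no experiments.

Some assumption of this kind is unavoidable. Theorem 6 applies to any pipeline that learns its SAE from the same $n$ safe activations. Its proof also rules out affine probes with arbitrary signs.

**Subadditive harm and contaminated data.** Appendix B.7 gives two extensions. On $k$-sparse codes, COVER also certifies monotone subadditive harm, at the cost of a factor of about $1+\log(k/\Delta)$ in severity. WITNESS can tolerate $b$ training codes with harm above $\sigma$, at the cost of doubling $K$ and multiplying $M$ by $b+1$.

**Remaining gaps.** The constants in the exponents are large, and only the case $K=1$ is immediately practical. Theorem 1(b) loses a factor of four in the threshold and a factor of order $\log K$ in the exponent.

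## Appendix A: Related Work

### A.1 LLM Safety

Local sparsity was observed by Hübotter et al. [2025] and applied to safety by Chen et al. [2026]. The soft mask in our proof is a version of the latter's per-cluster frequency mask.

SAE-based jailbreak defenses have been evaluated empirically [Assogba et al., 2026]. Existing certified defenses bound the number of adversarial tokens and rely on a base safety filter [Kumar et al., 2023], or assume that attacks are unstable under perturbation [Robey et al., 2023]. Our assumption is on the form of harm, and the attacker is unrestricted.

### A.2 Learning from Positive Examples

COVER is the classical closure rule of positive-only learning [Natarajan, 1987; Kivinen, 1995], with a gap between $\sigma$ and $\Delta$. The quantity $M$ bounds a version of the star number [Hanneke and Yang, 2015] with this gap. The leave-one-out argument and the conditioning argument of Lemma 5 are standard in this literature.

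Recent work studies proper learners [Ben-David et al., 2026] and test points that are smooth with respect to a reference distribution [Lee et al., 2026]. Minimum-volume sets [Gao et al., 2025] control the size of the accepted region. Neither smoothness nor small volume excludes an individual point chosen by an attacker.

### A.3 Techniques

For one context, binary codes, monotone probes and $\eta=0$, the value $\sqrt{\sigma s}$ is the threshold in Johnson's [1962] bound for set systems. Theorem 1(c) shows that this threshold survives any number of contexts at polynomial cost.

The stability property in Lemma 3 is a form of resilience [Steinhardt et al., 2018]. We obtain it by an extremal choice similar to the one used for spread families [Alweiss et al., 2021]. The polynomial in Lemma 4 is modeled on the geometric lemma of Balister et al. [2024]. Lemma 1 is the perceptron argument, and Proposition 2 uses sample compression [Littlestone and Warmuth, 1986].

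## Appendix B: Proofs for the Theory Section

### B.1 Candidates and soundness

**Lemma 1.** *Let $x$ be $k$-sparse. For each $w^\star\in\mathcal W(x)$, some candidate clears at level $\sigma+\zeta$ every training code that $w^\star$ clears at level $\sigma$.*

**Proof.** Put $a_i=\phi_x(1-\phi_{y_i})$. Then $\|a_i\|_2^2=\|x-y_i\|_1\le2k$, and $\langle w,\phi_{y_i}\rangle=\Delta-\langle w,a_i\rangle$ for $w\in\mathcal W(x)$. Projection is nonexpansive, so $\|\Pi(0)-w^\star\|_2^2\le\|w^\star\|_2^2\le\Delta$.

While some $i$ has $\langle w^\star,\phi_{y_i}\rangle\le\sigma$ and $\langle w,\phi_{y_i}\rangle>\sigma+\zeta$, update with that index. Since $\langle w^\star-w,a_i\rangle>\zeta$, the new iterate $w'$ satisfies
$$\|w'-w^\star\|_2^2\le\|w-w^\star\|_2^2-\frac{\zeta^2}{k}+\frac{\zeta^2}{2k}.$$
The process therefore stops after at most $t$ updates. ∎

**Proof of soundness in Theorem 1.** Suppose $H(y_i)\le\sigma$ for all $i$ and $H(x)\ge\Delta$. Each $h_c$ dominates a probe whose value at $x$ is at least $\Delta$, and hence dominates some $w_c\in\mathcal W(x)$. Every training code is cleared at level $\sigma$ by some $w_c$, so COVER rejects $x$.

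If COVER rejects a $k$-sparse $x$, Lemma 1 gives $K$ candidates that together clear all training codes at level $\sigma+\zeta$. For any $\nu$, one of them violates (1). Thus WITNESS rejects everything that COVER rejects. ∎

### B.2 Soft frequency masks

Assume the hypotheses of Theorem 1, and let $y_1,\dots,y_N$ fit a common mask $S$ with $|S|\le s$. Put $\lambda=2R/s\in(0,1/2]$. Since $0\le\sqrt{\sigma s}\le R-\xi\Delta\le R$, we have $\sigma/\lambda=\sigma s/(2R)\le(R-\xi\Delta)/2$. Hence
$$\frac R2+\eta+\frac\sigma\lambda\le\Delta-\frac{\xi\Delta}2.\tag{2}$$

For $r,p\in[0,1]$, define
$$f(r,p)=(1-r)p+\frac\lambda2r^2,\qquad\psi(p)=\min_{r\in[0,1]}f(r,p).$$
The minimizer is $r(p)=\min\{p/\lambda,1\}$. We have $0\le\psi(p)\le\min\{p,\lambda/2\}$, with $\psi(p)=\lambda/2$ for $p\ge\lambda$. Strong convexity in $r$ gives
$$f(r,p)\ge\psi(p)+\frac\lambda2\,(r-r(p))^2.\tag{3}$$

For nonempty $B\subseteq[N]$, define its frequencies, soft mask and cost by
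$$p_B=\frac1{|B|}\sum_{i\in B}\phi_{y_i},\qquad r_B=r(p_B),\qquad\Psi(B)=\int\psi(p_B)-\frac{d\lambda}2 .$$

**Lemma 2.** *For every nonempty $B$, we have $0\le\Psi(B)\le\Delta$. Moreover, some $i\in B$ satisfies*
$$\int(1-r_B)\,\phi_{y_i}\le R/2+\eta.\tag{4}$$

**Proof.** The frequencies of $(j,u,+)$ and $(j,u,-)$ sum to one. The larger is at least $1/2\ge\lambda$, so that literal has $\psi=\lambda/2$ and $r_B=1$.

Let $q(j,u)$ be the smaller frequency. It is at most $p_B(j,u,+)$, so $\sum_{j\notin S}\int q\,du\le\eta$. Therefore
$$0\le\Psi(B)=\sum_j\int\psi(q)\,du\le\frac{\lambda s}2+\eta=\Delta .$$
The average of the left side of (4) over $i\in B$ is
$$\sum_j\int q\,(1-q/\lambda)_+\,du\le\frac{\lambda s}4+\eta=\frac R2+\eta,$$
because $q(1-q/\lambda)_+\le\min\{q,\lambda/4\}$. ∎

**Lemma 3.** *Let $\zeta=\xi R\Delta/(4s)$ and $N>2(2eK)^{16s/(\xi^2R)}$. There are an index $i$ and a probability vector $\nu$ on $[N]\setminus\{i\}$ such that (1) holds for every $w\in\mathcal W(y_i)$.*

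**Proof.** Set
$$\tau=\frac{\xi^2\lambda\Delta}{32\log(2eK)},$$
and choose a nonempty $B\subseteq[N]$ that minimizes $\Psi(B)-\tau\log|B|$. Comparing $B$ with $[N]$ and using Lemma 2 gives
$$|B|\ge Ne^{-\Delta/\tau}=N(2eK)^{-16s/(\xi^2R)}>2.\tag{5}$$

We first show that large subsets of $B$ have nearly the same soft mask as $B$. Let $A\subsetneq B$ have relative size $\pi=|A|/|B|\ge1/(2K)$. Since $f$ is affine in $p$,
$$\psi(p_B)=\pi f(r_B,p_A)+(1-\pi)f(r_B,p_{B\setminus A}).$$
Apply (3), integrate, and use the minimality of $B$:
$$\begin{aligned}
\frac{\pi\lambda}2\|r_B-r_A\|_2^2&\le\pi\big(\Psi(B)-\Psi(A)\big)+(1-\pi)\big(\Psi(B)-\Psi(B\setminus A)\big)\\
&\le\tau\Big(\pi\log\frac1\pi+(1-\pi)\log\frac1{1-\pi}\Big)\le\tau\pi\log\frac e\pi .
\end{aligned}$$
By the choice of $\tau$,
$$\|r_B-r_A\|_2^2\le\xi^2\Delta/16.\tag{6}$$

Now choose $i\in B$ satisfying (4), and let $\nu$ be uniform on $B\setminus\{i\}$. Suppose (1) fails for some $w\in\mathcal W(y_i)$. Let $A\subseteq B\setminus\{i\}$ index the codes that $w$ clears at level $\sigma+\zeta$. Then $|A|\ge(|B|-1)/K\ge|B|/(2K)$, so (6) applies. Write
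$$\Delta=\int w(1-r_B)+\int w\,r_A+\int w(r_B-r_A).$$

- The first term is at most $R/2+\eta$, by (4) and $w\le\phi_{y_i}$.
- The second is at most $\langle w,p_A\rangle/\lambda\le(\sigma+\zeta)/\lambda=\sigma/\lambda+\xi\Delta/8$.
- The third is at most $\xi\Delta/4$, by Cauchy–Schwarz, (6) and $\|w\|_2^2\le\Delta$.

Together with (2), these bounds give $\Delta\le\Delta-\xi\Delta/8$, a contradiction. ∎

### B.3 Few contexts and the main theorem

**Lemma 4.** *In the setting of B.2, suppose that COVER rejects each $y_i$ when trained on the other $N-1$ codes. Then $N\le M$ in cases (a) and (b) of Theorem 1.*

**Proof.** We may assume $N\ge2$.

*Case (a).* Take $B=[N]$ and an index $i$ satisfying (4). Some $w\in\mathcal W(y_i)$ clears all the other codes at level $\sigma$, so $\langle w,p_B\rangle\le\sigma+\Delta/N$. By (2),
$$\Delta=\int w(1-r_B)+\int w\,r_B\le\Delta-\frac{\xi\Delta}2+\frac\Delta{N\lambda}.$$
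Hence $N\le2/(\xi\lambda)=s/(\xi R)$.

*Case (b).* For each $i$, choose $w_{i1},\dots,w_{iK}\in\mathcal W(y_i)$ that together clear the other codes at level $\sigma$. By repeating a probe if necessary, we may assume that each of them clears at least one other code.

Any two of the codes differ by at most $2\eta$ in $\ell_1$ outside $S$. So the mass of $w_{ic}$ on features outside $S$ is at most $\sigma+2\eta\le2\Delta^\star\le\Delta/2$, where we used $\sigma\le s$.

Restrict $w_{ic}$ to the literals of $S$, a set of measure $V=2|S|\le2s$, and normalize it to a probability density $u_{ic}$. Then $u_{ic}\le2w_{ic}/\Delta\le2\phi_{y_i}/\Delta$. Define
$$G_c(i,l)=V\langle u_{ic},u_{lc}\rangle\in[0,\,4s/\Delta].$$
The matrix with entries $G_c(i,l)-1=V\langle u_{ic}-1/V,\,u_{lc}-1/V\rangle$ is positive semidefinite, the inner product being taken over the literals of $S$. For $l\ne i$, some $w_{ic}$ clears $y_l$, and then $G_c(i,l)\le8s\sigma/\Delta^2\le1/2$.

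Put $j=\lceil\log_2(2K)\rceil$. With all operations taken entrywise, let
$$F=\sum_{c=1}^K\Big(G_c^j-\frac12\Big)\prod_{c'\ne c}G_{c'}^j=K\prod_cG_c^j-\frac12\sum_c\prod_{c'\ne c}G_{c'}^j .$$
As a polynomial in the variables $G_c-1$, it has nonnegative coefficients and constant term $K/2$. Entrywise products of positive semidefinite matrices are positive semidefinite, by the Schur product theorem. Hence $\sum_{i,l}F(i,l)\ge KN^2/2$.

Off the diagonal, some $G_c^j$ is at most $1/(2K)$, so $F\le0$. On the diagonal, $F\le K(4s/\Delta)^{jK}$. It follows that $N\le2(4s/\Delta)^{jK}$. ∎

**Proof of the false-alarm bound in Theorem 1.** Draw $n+1$ safe codes. Call one *bad* if the detector rejects it when trained on the other $n$. We claim that at most $M$ bad codes fit any one mask.

In cases (a) and (b), rejection by COVER persists when training codes are removed. So Lemma 4 applies to the bad codes that fit the mask.

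In case (c), it suffices to treat WITNESS, since it rejects everything that COVER rejects. If more than $M$ bad codes fit one mask, apply Lemma 3 to them and extend $\nu$ by zero. All candidates for $y_i$ lie in $\mathcal W(y_i)$, so WITNESS accepts $y_i$, a contradiction.

The expected number of bad codes is therefore at most $(n+1)\beta+LM$. By exchangeability, the last code is bad with probability at most $\beta+LM/(n+1)$. ∎

### B.4 Lower bounds and instance optimality

**Lemma 5.** *Let $H$ be a $K$-context score with $H(x)\ge\Delta$ and $P(H>\sigma)\le\rho$. A weakly sound detector trained on $n$ draws from $P$ rejects $x$ with probability at least $\frac34(1-n\rho)$.*

**Proof.** We may assume $n\rho<1$. With probability at least $1-n\rho$, all training codes have $H\le\sigma$. Conditionally on this event, they are independent draws from $P(\,\cdot\mid H\le\sigma)$, to which weak soundness applies. ∎

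We will use the following consequence. Suppose a weakly sound detector has false-alarm rate at most $\alpha$ with $n$ examples. Let $\mathcal G$ be the set of $k$-sparse codes that it rejects with probability less than $1/2$. Markov's inequality gives $P(\mathcal G)\ge1-2\alpha$, and Lemma 5 gives
$$x\in\mathcal G,\quad H(x)\ge\Delta\quad\Longrightarrow\quad P(H>\sigma)>\frac1{3n}.\tag{7}$$

**Proof of Proposition 2.** Define $\mathcal G$ for the competing detector, and fix $x\in\mathcal G$. If COVER rejects $x$, Lemma 1 gives $K$ candidates whose minimum $H$ has $H(x)=\Delta$ and is at most $\sigma+\zeta$ on the training set.

There are at most $(n+1)^{tK}$ choices of index sequences for these candidates. For each choice, $H$ depends on at most $tK$ training codes. By (7), applied with $n_0$ and $\sigma+\zeta$, the remaining codes all have $H\le\sigma+\zeta$ with probability at most $e^{-(n-tK)/(3n_0)}$. Take a union bound and add $P(\mathcal G^c)\le2\alpha$. ∎

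**Proof of Theorem 3(a).** Write $\Delta=a+b$ with nonnegative integers $a\le\sqrt{(1-\xi)\sigma s}$ and $b\le\eta$. A safe code is binary. It activates a uniformly random $a$-subset of $[s]$ and an independent uniformly random $b$-subset of the other features.

For any such code $x$, the probe $h(z)=\sum_jx_jz_j$ has $h(x)=\Delta$. On a fresh code, it is a sum of two independent hypergeometric variables. Its mean is
$$\frac{a^2}s+\frac{b^2}{d-s}\le\mu:=(1-\xi/2)\sigma,$$
where the second term is omitted if $b=0$.

Sampling without replacement has a moment generating function no larger than sampling with replacement [Hoeffding, 1963, Theorem 4]. So the Chernoff bound $P(h\ge\mu+u)\le e^{-u^2/(2\mu+u)}$ holds. With $u=\xi\sigma/2$, it gives $P(h>\sigma)\le e^{-\xi^2\sigma/8}$. Apply Lemma 5 and average over $x$. ∎

**Proof of Theorem 3(b).** We construct at least $M_0$ binary codes on $s$ features with the following property. Each code $x$ has at most $K$ sets of active features, each of size at least $\Delta$, such that every other code vanishes on one of these sets.

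For the first value of $M_0$, form $K$ groups, each consisting of $\lfloor s/(K\Delta)\rfloor$ blocks of $\Delta$ features. A code activates one block in each group, and its $K$ active blocks are the required sets.

For the second value, put $q=\lceil\sqrt K\rceil\le e^{\Delta/2}$. By Hoeffding's inequality, a Hamming ball of radius $\Delta$ contains at most an $e^{-\Delta/2}$ fraction of $\{0,1\}^{4\Delta}$. Greedy selection therefore gives $q$ words at pairwise distance at least $\Delta$. Append to each word its complement. For distinct extended words $u,v$, at least $\Delta$ positions are then active in $u$ and inactive in $v$.

The codes are the $q^T\ge K^{T/2}$ concatenations of $T$ extended words. For each block of a code $x$, and each word $v$ different from the word of $x$ in that block, take the positions active in $x$ and inactive in $v$. This gives $T(q-1)\le K$ sets with the required property.

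In either case, place $L$ copies of the family on disjoint features. Give mass $1/(2n)$ to each of $J=\min\{\lceil LM_0\rceil,n\}$ of these codes, and give the remaining mass to the zero code. For each chosen $x$, let $H_x(z)$ be the minimum, over the sets of $x$, of the sum of $z$ on that set. Then $H_x(x)\ge\Delta$ and $P(H_x>0)=1/(2n)$. By Lemma 5, the false-alarm rate is at least $\frac J{2n}\cdot\frac38$. ∎

### B.5 The converse

**Proof of Theorem 4.** Draw $m$ independent batches of $\ell$ safe codes. For each way of choosing one code from every batch, take the union of their supports. This gives at most $\ell^m$ masks, each of size at most $mk$.

Fix $x\in\mathcal G$. For $U\subseteq[d]$, the function $h_U(z)=\sum_{j\in U}\min\{z_j,x_j\}$ is a probe. Start with $U=[d]$. While $h_U(x)\ge\Delta$, search the next unused batch for a code $y$ with $h_U(y)>\sigma$, and delete its support from $U$.

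By (7), each search fails with conditional probability at most $e^{-\ell/(3n)}\le\alpha/m$. Each success lowers $h_U(x)$ by at least $h_U(y)>\sigma$. Initially $h_U(x)\le k\le m\sigma$, so there are fewer than $m$ successes.

With probability at least $1-\alpha$, the process therefore ends with $\sum_{j\in U}x_j<\Delta$. In that case $x$ fits one of the masks with $\eta=\Delta$. By Fubini's theorem, some realization of the batches covers mass at least $(1-2\alpha)(1-\alpha)\ge1-3\alpha$. ∎

**Proof of Corollary 5.** For $1\Rightarrow2$, apply statement 1 with $\varepsilon/4$, and set
$$s=\max\{C,4\}\,k,\qquad\eta=\varepsilon k/4,\qquad\Delta=\varepsilon k,\qquad\sigma=\eta^2/s .$$
Then $\Delta^\star=\Delta/2$, so Theorem 1(c) applies with $\xi=1/2$ and $K=N$. The ratio $\sigma/k$ is a positive constant, $M$ is polynomial in $N$, and $t$ is bounded. Hence WITNESS with $n=\lceil2LM/\varepsilon\rceil$ satisfies statement 2.

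The implication $2\Rightarrow3$ is immediate. For $3\Rightarrow1$, use statement 3 with $\varepsilon/3$ and apply Theorem 4. There $m=\lceil1/\gamma\rceil$ is a constant, so $\ell^m$ is polynomial in $N$. ∎

### B.6 Dense activations

**Proof of Theorem 6.** Put $m=s/2$, let $u$ be uniform on $\{\pm1\}^m$, and set $a(u)=(u/4,0)\in\mathbb R^s$. These are the activations of the safe codes $(\frac12\mathbf 1+\frac14u,\,0)$, with $D=I$ and a suitable bias.

Fix $v\in\{\pm1\}^m$ and put $\theta=\langle u,v\rangle/m$. Let $D_v$ be the reflection that exchanges $(v,0)$ and $(0,\mathbf 1)$, and let $z_0=(\frac12\mathbf 1,\frac\sigma s\mathbf 1)$. With dictionary $D_v$ and bias $-D_vz_0$, the same activation has code
$$z_0+D_va(u)=\Big(\tfrac12\mathbf 1+\tfrac14(u-\theta v),\ \big(\tfrac\sigma s+\tfrac\theta4\big)\mathbf 1\Big).$$

Let $h$ be the sum of the last $m$ features. If $|\theta|\le4\sigma/s$, this code lies in $[0,1]^s$ and has $h\le\sigma$. At $u=v$, it lies in $[0,1]^s$ and has $h\ge s/8$. Hoeffding's inequality gives $\Pr(|\theta|>4\sigma/s)\le2e^{-4\sigma^2/s}$.

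Condition on $|\theta|\le4\sigma/s$ for all training points, as in Lemma 5. Weak soundness for the dictionary $D_v$ shows that $a(v)$ is rejected with unconditional probability at least $\frac34(1-2ne^{-4\sigma^2/s})$. Averaging over $v$ proves the theorem. ∎

In terms of the first half $z'$ of the original code, this harm score is the signed affine function $\sigma/2+\langle v,z'-\frac12\mathbf 1\rangle$. This proves the remark on signed probes in Section 5.

### B.7 Two extensions

**Subadditive harm.** Let $0<\sigma<\Delta<k$. Suppose each $h_c$ is nondecreasing, is 1-Lipschitz in $\ell_1$, vanishes at zero, and satisfies $h_c(z\vee z')\le h_c(z)+h_c(z')$, where $\vee$ is the coordinatewise maximum. Suppose also that $\min_ch_c\le\sigma$ on the training set. Then every $k$-sparse $x$ accepted by COVER satisfies
$$\min_ch_c(x)<\Delta\big(1+\log(k/\Delta)\big)+\sigma .$$

**Proof.** Put $A_c=\{y_i:h_c(y_i)\le\sigma\}$. Since $x$ is accepted, there is a context $c$ such that no $w\in\mathcal W(x)$ clears all of $A_c$ at level $\sigma$.

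Let $U$ be the set of $+$ literals held by $x$. Its measure is at most $k$. While $|U|\ge\Delta$, the probe $(\Delta/|U|)\mathbf 1_U$ lies in $\mathcal W(x)$. So some $y\in A_c$ holds more than a $\sigma/\Delta$ fraction of $U$, and we remove that part.

After $j\le\lceil(\Delta/\sigma)\log(k/\Delta)\rceil$ steps, $|U|<\Delta$. The coordinatewise maximum $\bar y$ of the chosen codes then satisfies $\|(x-\bar y)_+\|_1<\Delta$. Hence $h_c(x)<h_c(\bar y)+\Delta\le j\sigma+\Delta$. ∎

**Contaminated data.** For $b\ge1$, run WITNESS with $2K$ in place of $K$ and with the constraints $\nu_i\le1/(2b)$. It is then sound for all $K$-context scores that exceed $\sigma$ on at most $b$ training codes. Theorem 1(c) holds with $M$ evaluated at $2K$ and multiplied by $b+1$.

**Proof.** Suppose $x$ is $k$-sparse and $H(x)\ge\Delta$. The exceptional codes have $\nu$-mass at most $1/2$. As in B.1, $K$ candidates clear all the others, so one of them clears mass at least $1/(2K)$ and $x$ is rejected.

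For the false-alarm bound, (5) now gives $|B|>2(b+1)$. The uniform vector on $B\setminus\{i\}$ therefore satisfies the added constraints, and the rest of the proof is unchanged. ∎
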